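\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\CoRGAL}{\mathbf{CoRGAL}}
\newcommand{\coal}[1]{[\!\langle #1\rangle\!]}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}

\title{Completeness of Coalition and Relativised Group\\
Announcement Logic by Structural Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalition and Relativised Group Announcement Logic describes what agents can
bring about by speaking together, with or without opponents. Galimullin and
Alechina gave an infinitary axiom system for it, and proved completeness by
induction on a lexicographic combination of three complexity measures. We give
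a short, self-contained proof that uses only induction on the structure of
formulas and treats both quantifiers by one argument. One necessitation rule of
the original system is unsound as printed. We prove that the system without it
is sound and complete for the full language, and that a corrected form of the
rule is admissible.
\end{abstract}

\section{Introduction}

Suppose that Ida and Jon have learnt that their grant was awarded, and that
their colleague Kim has not heard yet. If Ida says so at lunch, Kim stops
considering a rejection possible. Public Announcement Logic ($\mathbf{PAL}$)
\cite{plaza} models this by restricting a model to the states where the
announcement is true. Group Announcement Logic ($\mathbf{GAL}$) \cite{gal} can
also express that Ida has \emph{some} announcement that informs Kim, and another
that leaves her in the dark. Coalition Announcement Logic ($\mathbf{CAL}$)
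\cite{cal} separates these two abilities: the first survives anything Jon may
say at the same moment, and the second does not.

Galimullin and Alechina \cite{ga} combined $\mathbf{CAL}$ with a relativised
form of $\mathbf{GAL}$ and called the result $\CoRGAL$.\footnote{The logic is
also the subject of the later article \cite{g21}. Our numbering of axioms and
rules, and our comparisons, refer to the text of \cite{ga} only.} Their main
theorem is that an infinitary axiom system for it is sound and complete. The
proof descends from those for Arbitrary Public Announcement Logic
($\mathbf{APAL}$). The first of these \cite{apal} stated a Truth Lemma for the
canonical model updated by a sequence of announcements, and argued by induction
on the formula being evaluated. This contained an error, since the induction
hypothesis says nothing about the truth of the announced formulas. Balbiani
\cite{balbiani} repaired it with a complexity measure that counts those
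formulas too. Balbiani and van Ditmarsch \cite{bd} gave the simplest proof we
know of. It dispenses with sequences, orders formulas by quantifier depth and a
weighted size, and treats each connective other than the announcement twice:
once alone and once under an announcement. The proof in \cite{ga} builds on
that argument, with a third measure and four new cases.

In this paper we show that no measure is needed. We restrict the canonical
model to the states that \emph{contain} a formula $\theta$, and prove that
$\varphi$ is true at a state of this restriction exactly when the state
contains $[\theta]\varphi$. The restriction is defined without reference to the
truth of $\theta$. Hence $\theta$ is only a parameter of the induction on
$\varphi$, and it may grow freely as announcements are composed. The Lindenbaum
Lemma becomes shorter as well: a single kind of step provides both maximality
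and the witnesses for the two quantifiers.

Several ingredients come from earlier work. Necessity forms, theories and the
canonical model are used as in \cite{goldblatt82,apal}, and Lemmas
\ref{lem:theories} and \ref{lem:K} are standard. Enumerating inferences in a
Lindenbaum construction is the method of Goldblatt's abstract Henkin principle
\cite{goldblatt84}. The plan of proving the Truth Lemma for many submodels at
once is that of \cite{apal}. Baltag, \"Ozg\"un and Vargas Sandoval \cite{apalm}
relativise a Truth Lemma to the theories containing a given formula, for the
pseudo-models of a different logic, $\mathbf{APAL}$ with memory. Wang and Cao
\cite{wc} collect announcements in a single context formula in an alternative
semantics for $\mathbf{PAL}$. Our contribution is to arrange these ideas so
that structural induction suffices for $\CoRGAL$. No lemma from these papers is
assumed.

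The statement in \cite{ga} needs one correction: its rule $R3$ is unsound, and
in fact makes the printed system inconsistent (Section \ref{sec:ax}). We
therefore prove soundness and completeness without $R3$. The completeness claim
of \cite{ga} follows, since we derive all validities from fewer rules.

\section{Coalition and Relativised Group Announcement Logic}

\subsection{Syntax and Semantics}

The language and its semantics are those of \cite{ga}. Fix a finite set $A$ of
agents and a non-empty countable set $P$ of propositional variables.

\begin{definition}[Language]
With $p\in P$, $a\in A$ and $G\subseteq A$, \emph{formulas} are generated by
\[
\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid K_a\varphi
\mid [\varphi]\varphi \mid [G,\varphi]\varphi \mid \coal{G}\varphi .
\]
We write $\varphi\to\psi$ for $\neg(\varphi\wedge\neg\psi)$,
$\langle\psi\rangle\varphi$ for $\neg[\psi]\neg\varphi$, and
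$\langle G,\chi\rangle\varphi$ for $\neg[G,\chi]\neg\varphi$. The symbols
$\leftrightarrow$, $\top$ and $\bot$ are the usual Boolean abbreviations. A
formula is \emph{epistemic} if it is built from variables by $\neg$, $\wedge$
and the $K_a$. The symbols $\psi_G$ and $\chi_G$ range over conjunctions
$\bigwedge_{a\in G}K_a\varphi_a$ with all $\varphi_a$ epistemic. The empty
conjunction is $\top$.
\end{definition}

\begin{definition}[Necessity forms]
\emph{Necessity forms} \cite{goldblatt82} are generated by
\[
\eta ::= \sharp \mid \varphi\to\eta \mid K_a\eta \mid [\varphi]\eta .
\]
Putting $\psi$ in the place of $\sharp$ turns $\eta$ into the formula
$\eta(\psi)$.
\end{definition}

\begin{definition}[Models and semantics]
A \emph{model} $M=(W,\sim,V)$ has a non-empty set $W$ of states, an equivalence
relation $\sim_a$ on $W$ for each $a\in A$, and a set $V(p)\subseteq W$ for
each $p\in P$. For $U\subseteq W$, the \emph{restriction} $M|U$ has states $U$,
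relations ${\sim_a}\cap(U\times U)$ and valuation $V(p)\cap U$. We evaluate
formulas in $M|U$ only at states of $U$, so an empty $U$ causes no harm. Put
$\ext{\psi}_M=\{w\in W:(M,w)\models\psi\}$ and $M^\psi=M|\ext{\psi}_M$, where
\[
\begin{array}{lcl}
(M,w)\models p &\text{iff}& w\in V(p),\\
(M,w)\models\neg\varphi &\text{iff}& (M,w)\not\models\varphi,\\
(M,w)\models\varphi\wedge\psi &\text{iff}&
  (M,w)\models\varphi\text{ and }(M,w)\models\psi,\\
(M,w)\models K_a\varphi &\text{iff}&
  (M,v)\models\varphi\text{ for all }v\sim_a w,\\
(M,w)\models[\psi]\varphi &\text{iff}&
  (M,w)\models\psi\text{ implies }(M^\psi,w)\models\varphi,\\
(M,w)\models[G,\chi]\varphi &\text{iff}& (M,w)\models\chi\text{ and }
  \forall\psi_G:(M,w)\models[\psi_G\wedge\chi]\varphi,\\
(M,w)\models\coal{G}\varphi &\text{iff}&
  \forall\psi_G\,\exists\chi_{A\setminus G}:
  (M,w)\models\psi_G\to\langle\psi_G\wedge\chi_{A\setminus G}\rangle\varphi.
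\end{array}
\]
A formula is \emph{valid} if it is true at every state of every model.
\end{definition}

Both quantifiers behave as infinite conjunctions, which lets us handle them
together.

\begin{definition}[Instances]
Formulas $[G,\chi]\varphi$ and $\coal{G}\varphi$ are called \emph{quantified}.
Their \emph{instances}, one for each $\psi_G$, are respectively
\[
\chi\wedge[\psi_G\wedge\chi]\varphi
\qquad\text{and}\qquad
\langle A\setminus G,\psi_G\rangle\varphi .
\]
\end{definition}

\begin{lemma}\label{lem:inst}
A quantified formula is true at $(M,w)$ iff all its instances are true at
$(M,w)$.
\end{lemma}

\begin{proof}
For $[G,\chi]\varphi$ this is the truth clause, as there is at least one
$\psi_G$. Negating that clause, we see that
$\langle A\setminus G,\psi_G\rangle\varphi$ is true iff
$\psi_G\to\langle\chi_{A\setminus G}\wedge\psi_G\rangle\varphi$ is true for
some $\chi_{A\setminus G}$. The order of the conjuncts does not affect the
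update, so the claim for $\coal{G}\varphi$ follows.
\end{proof}

\subsection{Axiomatisation and Soundness}\label{sec:ax}

\begin{definition}[Axiom system]\label{def:ax}
$\CoRGAL$ is the least set of formulas that contains the following axioms and
is closed under the following rules. Its members are \emph{theorems}.
\[
\begin{array}{ll}
(A0)&\text{propositional tautologies},\\
(A1)&K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi),\\
(A2)&K_a\varphi\to\varphi,\\
(A3)&K_a\varphi\to K_aK_a\varphi,\\
(A4)&\neg K_a\varphi\to K_a\neg K_a\varphi,\\
(A5)&[\varphi]p\leftrightarrow(\varphi\to p),\\
(A6)&[\varphi]\neg\psi\leftrightarrow(\varphi\to\neg[\varphi]\psi),\\
(A7)&[\varphi](\psi\wedge\chi)\leftrightarrow([\varphi]\psi\wedge[\varphi]\chi),\\
(A8)&[\varphi]K_a\psi\leftrightarrow(\varphi\to K_a[\varphi]\psi),\\
(A9)&[\varphi][\psi]\chi\leftrightarrow[\varphi\wedge[\varphi]\psi]\chi,\\
(A10,A11)&\gamma\to\delta,\text{ for each instance $\delta$ of $\gamma$},\\[4pt]
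(R0)&\text{from $\varphi$ and $\varphi\to\psi$ infer $\psi$},\\
(R1)&\text{from $\varphi$ infer $K_a\varphi$},\\
(R2)&\text{from $\varphi$ infer $[\psi]\varphi$},\\
(R5,R6)&\text{from $\eta(\delta)$ for all instances $\delta$ of $\gamma$
  infer $\eta(\gamma)$}.
\end{array}
\]
Here $\gamma$ is $[G,\chi]\varphi$ in $A10$ and $R5$, and $\coal{G}\varphi$ in
$A11$ and $R6$.
\end{definition}

The system printed in \cite{ga} has two more rules: from $\varphi$ infer
$[G,\chi]\varphi$ ($R3$), and from $\varphi$ infer $\coal{G}\varphi$ ($R4$).
The first cannot be kept. It derives $[G,\bot]\top$ from $\top$, and then $A10$
yields $\bot$. The second makes no difference to the set of theorems, and
neither does a corrected $R3$ (Corollary \ref{cor:rules}).

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\CoRGAL$ is valid.
\end{proposition}

\begin{proof}
The routine verification is in Appendix \ref{app:sound}.
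\end{proof}

\subsection{Completeness}

We first construct maximal consistent theories, and then prove the Truth Lemma
for restrictions of the model that they form.

\begin{definition}[Theories]
An \emph{inference} is a single application of $R0$, $R5$ or $R6$, regarded as
a set of premises together with a conclusion. A \emph{theory} is a set of
formulas that includes $\CoRGAL$ and contains the conclusion of every inference
whose premises it contains. It is \emph{consistent} if it omits $\bot$, and
\emph{maximal} if it contains $\varphi$ or $\neg\varphi$ for every $\varphi$.
\end{definition}

An inference is determined by two formulas, or by a necessity form and a
formula, so there are countably many inferences. The set $\CoRGAL$ is a theory.
By $A0$ and $R0$, theories are closed under propositional consequence. In
particular, a maximal consistent theory contains $\neg\varphi$ iff it omits
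$\varphi$, and contains $\varphi\wedge\psi$ iff it contains both conjuncts.

\begin{lemma}\label{lem:theories}
If $x$ is a theory, then so are $x+\varphi=\{\psi:\varphi\to\psi\in x\}$ and
$K_ax=\{\psi:K_a\psi\in x\}$. Moreover, $x\cup\{\varphi\}\subseteq x+\varphi$,
and $x+\neg\varphi$ is consistent whenever $\varphi\notin x$.
\end{lemma}

\begin{proof}
Both sets contain the theorems and are closed under $R0$: the first by
propositional reasoning, the second by $R1$ and $A1$. They inherit closure
under $R5$ and $R6$ from $x$, because $\varphi\to\eta$ and $K_a\eta$ are
necessity forms whenever $\eta$ is. The remaining claims are propositional.
\end{proof}

\begin{lemma}[Lindenbaum]\label{lem:lind}
If $x$ is a theory and $\varphi\notin x$, then some maximal consistent theory
$y\supseteq x$ omits $\varphi$.
\end{lemma}

\begin{proof}
List the inferences as $r_0,r_1,\dots$, and put $y_0=x+\neg\varphi$. If some
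premise of $r_n$ is missing from $y_n$, choose such a premise $\pi$ and put
$y_{n+1}=y_n+\neg\pi$. Otherwise put $y_{n+1}=y_n$. By Lemma
\ref{lem:theories} this is an increasing chain of consistent theories. Its
union $y$ therefore includes $x$, omits $\bot$, and contains no formula
together with its negation. In particular, $\varphi\notin y$.

If all premises of $r_n$ are in $y$, then none was negated at step $n$. So they
were all in the theory $y_n$, which then contains the conclusion. Thus $y$ is a
theory. Finally, given $\psi$, let $r_n$ be the inference of $\psi$ from $\psi$
and $\psi\to\psi$. Only the premise $\psi$ can be missing from $y_n$, so
$\psi\in y_n$ or $\neg\psi\in y_{n+1}$. Thus $y$ is maximal.
\end{proof}

\begin{definition}[Canonical model]
The model $M^C=(W^C,\sim^C,V^C)$ has the maximal consistent theories as its
states, with $x\sim^C_a y$ iff $K_ax=K_ay$, and $V^C(p)=\{x\in W^C:p\in x\}$.
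\end{definition}

Each $\sim^C_a$ is plainly an equivalence relation. Since $\bot$ is not a
theorem, $W^C$ is non-empty by Lemma \ref{lem:lind}.

\begin{lemma}\label{lem:K}
For $x\in W^C$, we have $K_a\varphi\in x$ iff $\varphi\in y$ for all
$y\sim^C_a x$.
\end{lemma}

\begin{proof}
If $K_a\varphi\in x$ and $y\sim^C_a x$, then $K_a\varphi\in y$, and
$\varphi\in y$ by $A2$. If $K_a\varphi\notin x$, then Lemmas
\ref{lem:theories} and \ref{lem:lind} give $y\in W^C$ with $K_ax\subseteq y$
and $\varphi\notin y$. By $A3$ and $A4$, whichever of $K_a\psi$ and
$\neg K_a\psi$ belongs to $x$ also belongs to $K_ax$, and so to $y$. Hence
$y\sim^C_a x$.
\end{proof}

We come to the main step. The following restrictions of $M^C$ are defined by
membership alone.

\begin{definition}[Contexts]
A \emph{context} is a formula or the \emph{empty context} $\varepsilon$. For a
formula $\theta$, put
\[
W_\theta=\{x\in W^C:\theta\in x\}
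\qquad\text{and}\qquad
\theta;\psi\;=\;\theta\wedge[\theta]\psi .
\]
For the empty context, put $W_\varepsilon=W^C$ and $\varepsilon;\psi=\psi$, and
let $[\varepsilon]\varphi$ stand for $\varphi$ itself. In both cases
$M_\theta=M^C|W_\theta$.
\end{definition}

For every context $\theta$ and every $x\in W^C$ we have
\begin{align}
[\theta]p\in x &\quad\text{iff}\quad
  (x\in W_\theta\text{ implies }p\in x),\label{e:p}\\
{}[\theta]\neg\varphi\in x &\quad\text{iff}\quad
  (x\in W_\theta\text{ implies }[\theta]\varphi\notin x),\label{e:neg}\\
{}[\theta](\varphi\wedge\psi)\in x &\quad\text{iff}\quad
  ([\theta]\varphi\in x\text{ and }[\theta]\psi\in x),\label{e:and}\\
{}[\theta]K_a\varphi\in x &\quad\text{iff}\quad
  (x\in W_\theta\text{ implies }K_a[\theta]\varphi\in x),\label{e:K}\\
{}[\theta][\psi]\varphi\in x &\quad\text{iff}\quad
  [\theta;\psi]\varphi\in x.\label{e:ann}
\end{align}
If $\theta$ is a formula, these are $A5$--$A9$ read in $x$. If
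$\theta=\varepsilon$, they are identities or the Boolean properties of $x$
noted above.

\begin{proposition}[Truth Lemma]\label{prop:truth}
Every formula $\varphi$ satisfies the following condition $T(\varphi)$: for all
contexts $\theta$ and all $x\in W^C$,
\[
[\theta]\varphi\in x
\quad\text{iff}\quad
\bigl(x\in W_\theta\text{ implies }(M_\theta,x)\models\varphi\bigr).
\]
\end{proposition}

\begin{proof}
We first establish closure properties of $T$. Fix $\theta$ and $x$.

\emph{Cases $p$, $\neg\varphi$ and $\varphi\wedge\psi$, given $T$ for the
immediate subformulas.} Use \eqref{e:p}--\eqref{e:and} and the hypotheses. For
$x\notin W_\theta$ they make the left-hand side true, as required. For
$x\in W_\theta$ they give the truth clauses for $p$, $\neg$ and $\wedge$ at
$(M_\theta,x)$.

\emph{Case $K_a\varphi$, given $T(\varphi)$.} If $x\notin W_\theta$, both sides
hold by \eqref{e:K}. Let $x\in W_\theta$. By \eqref{e:K} and Lemma \ref{lem:K},
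$[\theta]K_a\varphi\in x$ iff $[\theta]\varphi\in y$ for all $y\sim^C_a x$. By
$T(\varphi)$, this says that $(M_\theta,y)\models\varphi$ for all
$y\in W_\theta$ with $y\sim^C_a x$, that is, $(M_\theta,x)\models K_a\varphi$.

\emph{Case $[\psi]\varphi$, given $T(\psi)$ and $T(\varphi)$.} By the
definition of $\theta;\psi$ and by $T(\psi)$,
\[
W_{\theta;\psi}=\{y\in W_\theta:[\theta]\psi\in y\}=\ext{\psi}_{M_\theta},
\qquad\text{so}\qquad M_{\theta;\psi}=(M_\theta)^\psi .
\]
Hence, by \eqref{e:ann} and by $T(\varphi)$ in the context $\theta;\psi$,
\begin{align*}
[\theta][\psi]\varphi\in x
&\quad\text{iff}\quad \bigl(x\in\ext{\psi}_{M_\theta}\text{ implies }
   ((M_\theta)^\psi,x)\models\varphi\bigr)\\
&\quad\text{iff}\quad \bigl(x\in W_\theta\text{ implies }
   (M_\theta,x)\models[\psi]\varphi\bigr).
\end{align*}

\emph{Case of a quantified formula $\gamma$, given $T(\delta)$ for all its
instances $\delta$.} Suppose that $[\theta]\gamma\in x$ and $x\in W_\theta$,
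and let $\delta$ be an instance. The formula $\gamma\to\delta$, that is
$\neg(\gamma\wedge\neg\delta)$, is an axiom. So
$[\theta]\neg(\gamma\wedge\neg\delta)\in x$, using $R2$ if
$\theta\neq\varepsilon$. Now \eqref{e:neg} and \eqref{e:and} give
$[\theta]\neg\delta\notin x$, and \eqref{e:neg} gives $[\theta]\delta\in x$. By
$T(\delta)$ we get $(M_\theta,x)\models\delta$. As $\delta$ was arbitrary,
$(M_\theta,x)\models\gamma$ by Lemma \ref{lem:inst}.

Conversely, suppose that $x\in W_\theta$ implies $(M_\theta,x)\models\gamma$.
By Lemma \ref{lem:inst} the same implication holds for each instance $\delta$,
so $[\theta]\delta\in x$ by $T(\delta)$. Since $[\theta]\sharp$ is a necessity
form (it is $\sharp$ if $\theta=\varepsilon$), closure of $x$ under $R5$ and
$R6$ gives $[\theta]\gamma\in x$.

\medskip
It remains to see that these cases reach every formula. By structural
induction, the cases for $p$, $\neg$, $\wedge$ and $K_a$ give $T$ for all
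epistemic formulas, and so for every $\psi_G$. Next, $T(\chi)$ and $T(\varphi)$
imply $T([G,\chi]\varphi)$, because each instance
$\chi\wedge[\psi_G\wedge\chi]\varphi$ is built from $\chi$, $\varphi$ and
$\psi_G$ by conjunction and announcement. It follows that $T(\varphi)$ implies
$T(\coal{G}\varphi)$, because each instance
$\neg[A\setminus G,\psi_G]\neg\varphi$ is built from $\varphi$ and $\psi_G$ by
negation and the operator just treated. Thus $T$ holds for variables and is
preserved by every operator of the language.
\end{proof}

\begin{proposition}[Completeness]\label{prop:complete}
Every valid formula is a theorem of $\CoRGAL$.
\end{proposition}

\begin{proof}
If $\varphi\notin\CoRGAL$, then Lemma \ref{lem:lind} gives $x\in W^C$ with
$\varphi\notin x$. Proposition \ref{prop:truth} with $\theta=\varepsilon$ shows
that $(M^C,x)\not\models\varphi$.
\end{proof}

Finally, we return to the two rules that were left out.

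\begin{corollary}\label{cor:rules}
$\CoRGAL$ is closed under $R4$ and under the rule $R3'$: from $\varphi$ infer
$\chi\to[G,\chi]\varphi$. Hence the system of \cite{ga}, with $R3$ deleted or
replaced by $R3'$, proves exactly the valid formulas.
\end{corollary}

\begin{proof}
By Propositions \ref{prop:sound} and \ref{prop:complete}, it suffices to check
that both rules preserve validity. Let $\varphi$ be valid. Then every
$[\psi]\varphi$ is valid, and hence so is $\chi\to[G,\chi]\varphi$. Taking
$\chi_{A\setminus G}=\bigwedge_{a\in A\setminus G}K_a\top$, which is true
everywhere, we see that
$\psi_G\to\langle\psi_G\wedge\chi_{A\setminus G}\rangle\varphi$ is valid for
every $\psi_G$. So $\coal{G}\varphi$ is valid.
\end{proof}

\section{Conclusion}

We have shown that the axiom system of Galimullin and Alechina, without its
unsound rule, is sound and complete. Compared with the proof in \cite{ga} and
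the cases it takes from \cite{bd}, ours does without the weighted size, the two
depths, their lexicographic order and the inequalities between them. It treats
no connective twice. It also needs no monotonicity lemma for necessity forms,
no theories of the form $\{\psi:[\varphi]\psi\in x\}$, and no inner
construction within the Lindenbaum Lemma.

The proof uses little about the quantifiers. Each is equivalent to the
conjunction of its instances and has the matching axiom and rule, and its
instances are built from its arguments and epistemic formulas by operators
already treated. The argument therefore also applies to the analogous
infinitary systems for $\mathbf{APAL}$ and $\mathbf{GAL}$, where the instances
are $[\psi]\varphi$ with $\psi$ epistemic, and $[\psi_G]\varphi$. It does not
axiomatise $\mathbf{CAL}$ alone, because the instances of $\coal{G}\varphi$ lie
outside that language, and it does not give a finitary system.

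\appendix

\section{Proof of Soundness}\label{app:sound}

\begin{proof}[Proof of Proposition \ref{prop:sound}]
Axioms $A0$--$A4$ are valid, and $R0$ and $R1$ preserve validity, by the usual
argument for equivalence relations. Rule $R2$ preserves validity because a
non-empty restriction of a model is a model.

Consider $A5$--$A9$ at $(M,w)$. If $\varphi$ is false there, both sides of each
axiom are true. If $\varphi$ is true there, then $A5$--$A8$ restate the truth
clauses for $p$, $\neg$, $\wedge$ and $K_a$ at $(M^\varphi,w)$, and $A9$ holds
because $\ext{\psi}_{M^\varphi}=\ext{\varphi\wedge[\varphi]\psi}_M$. Axioms
$A10$ and $A11$ are valid by Lemma \ref{lem:inst}.

For $R5$ and $R6$ we show, by induction on $\eta$, that $\eta(\gamma)$ is true
at every $(M,w)$ at which $\eta(\delta)$ is true for all instances $\delta$ of
$\gamma$. For $\eta=\sharp$ this follows from Lemma \ref{lem:inst}. For the
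step, observe that each of $\tau\to\xi$, $K_a\xi$ and $[\tau]\xi$ is true at
$(M,w)$ iff $\xi$ is true throughout a set of pointed models that does not
depend on $\xi$. These sets are, respectively, $\{(M,w)\}$,
$\{(M,v):v\sim_a w\}$ and $\{(M^\tau,w)\}$, the first and last being replaced
by $\emptyset$ if $\tau$ is false at $(M,w)$. Applying the induction hypothesis
at each member of the relevant set completes the step.
\end{proof}

\end{document}
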